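\documentclass[twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\co}{\mathrm{c}}
\newcommand{\fn}{\mathrm{f}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Exact minimax estimation of the mark density of an exponential
shot-noise process}
\author{Claude}
\date{Autonomous unpublished manuscript}
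\maketitle

\begin{abstract}
We study the recovery of the energy distribution of gamma photons from a
detector current whose pulses overlap. The current is an exponential
shot-noise process sampled at a fixed step. Over a Sobolev class of order
$s>1/2$ with a bounded moment of order $p>1$, we prove that the minimax risk for
the mark density in uniform norm is equivalent to
$C^*(\log n/n)^{(2s-1)/(4s+4)}$, and we identify the constant $C^*$. It is
expressed through the effective resistance of an infinite ladder network. One
estimator attains it for all values of the arrival intensity and of the decay
rate, neither of which has to be known. Pile-up therefore affects the constant
but not the rate, which disproves a conjecture of Ilhe, Moulines, Roueff and
Souloumiac. For $p<1$, this rate cannot be attained.
\end{abstract}

\section{Introduction}

A gamma spectrometer turns each absorbed photon into a pulse of current, with a
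height proportional to the deposited energy. The distribution of these energies
is the signature of the radioactive source. At high counting rates a new pulse
starts before the previous ones have died out, and several photons may arrive
within one sampling period. Individual energies can then no longer be read from
the signal. This is the \emph{pile-up} problem.

Following Ilhe, Moulines, Roueff and Souloumiac \cite{IMRS}, we describe the
current by the stationary \emph{exponential shot-noise process}
\begin{equation}\label{eq:model}
X_t=\sum_{k:\,T_k\le t}Y_k\,\rme^{-\alpha(t-T_k)}\;,
\end{equation}
under the following assumptions.
\begin{enumerate}[label=(\textsf{SN}-\arabic*),leftmargin=*]
\item\label{SN1} The times $T_k$ form a Poisson process on $\R$ with intensity
$\lambda>0$. The marks $Y_k$ are i.i.d., independent of the times, with density
$\theta$ on $\R$ and distribution function $F$.
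\item\label{SN2} The decay rate $\alpha$ is positive and
$\E[\log_+|Y_1|]<\infty$.
\end{enumerate}
Equivalently, $(X_t)$ is an Ornstein--Uhlenbeck process driven by a compound
Poisson process. The aim is to recover $\theta$ from $X_0,X_1,\dots,X_n$.

The closest earlier result is \cite[Theorem~2.1]{IMRS}. For densities in a
Sobolev ball of order $s>1/2$ with a bounded moment of order $p>4$, and for a
known ratio $\lambda/\alpha$, it states a risk bound in uniform norm of order
\begin{equation}\label{eq:old}
n^{-(2s-1)/(4s+2+4\lambda/\alpha)}(\log n)^{1/2}\;.
\end{equation}
Remark~2.5 of that paper conjectures that this rate is optimal. The estimator
inverts the characteristic function of the marginal law, which decays like
$|u|^{-\lambda/\alpha}$. The marginal law is also the starting point of
Jongbloed, van der Meulen and van der Vaart \cite{JMV} and of Kurisu
\cite{Kurisu}, who obtain respectively consistency and limit theorems for the
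tail function of the jumps, and of Belomestny, Panov and Woerner \cite{BPV}, who
treat more general moving averages by a Mellin transform.

We work instead with the innovations of the sampled process, which appear in
\cite{IMRS} as a tool to prove mixing. Their law is compound Poisson, so the
problem is related to decompounding \cite{BG,EGS}, where Coca \cite{Coca}
obtained optimal rates in uniform norm. From that literature we borrow the
estimator of $\lambda$ and the linearization of the empirical characteristic
exponent. However, the jump density of the innovations is not $\theta$. It only
gives the differences $F(\rme^\alpha x)-F(x)$, and the information on
$\theta(x)$ is spread over all the points $\rme^{k\alpha}x$, $k\in\Z$.

Exact constants in uniform norm go back to Korostelev \cite{Kor}, Donoho
\cite{Don} and Korostelev and Nussbaum \cite{KN}, for H\"older classes. For
Sobolev classes in Gaussian white noise, Tsybakov \cite{Tsy} found the exact
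adaptive constant and showed that adaptation has a cost. Exact constants for
testing in uniform norm are due to Lepski and Tsybakov \cite{LT}. We use the
idea, developed in these papers, of reducing the constant to a problem of optimal
recovery.

In this article we determine the minimax risk up to a factor $1+o(1)$, on the
whole real line, over the classes of \cite{IMRS} and over the larger ones with
$1<p\le4$. The rate is $(\log n/n)^{(2s-1)/(4s+4)}$ whatever the value of
$\lambda/\alpha$, and the constant is attained without knowing $\alpha$ or
$\lambda$. We also show that the moment order cannot be taken below one. We know
of no published lower bound or exact constant for this problem.

Section~\ref{sec:main} presents the inversion formula, the constant, the
estimator and the main theorem. Section~\ref{sec:bounds} states the deviation and
bias bounds on which the upper bound rests. Proofs are in
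Section~\ref{sec:proofs}, and some analytic lemmas are collected in the appendix.

\section{Main result}\label{sec:main}

\subsection{Inversion formula}

Write $\F f(u)=\int\rme^{\rmi uy}f(y)\,\rmd y$, $\varphi_Y=\F\theta$ and
$q=\rme^\alpha$. By \eqref{eq:model}, the innovations $W_i=X_i-X_{i-1}/q$,
$i\ge1$, are i.i.d.\ and independent of $X_0$. Their law $P$ is compound Poisson
with L\'evy density
\begin{equation}\label{eq:nu}
\nu(z)=\lambda\int_0^1q^t\theta(q^tz)\,\rmd t
=\frac{\lambda}{\alpha z}\bigl(F(qz)-F(z)\bigr)\;,
\end{equation}
of total mass $\lambda$. Thus
\[
P=\rme^{-\lambda}\bigl(\delta_0+\gamma(z)\,\rmd z\bigr)\;,\qquad
\gamma=\sum_{j\ge1}\frac{\nu^{*j}}{j!}\;.
\]
Its characteristic function $\varphi=\exp(\F\nu-\lambda)$ satisfies
$|\varphi|\ge\rme^{-2\lambda}$. Suppose that $\E|Y_1|<\infty$. Differentiating
$\F\nu(u)-\lambda=\frac\lambda\alpha\int_{u/q}^u(\varphi_Y(v)-1)\,\rmd v/v$, we
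get
\begin{equation}\label{eq:Phi}
\Phi(u):=\frac{\alpha u}{\lambda}\,\frac{\varphi'(u)}{\varphi(u)}
=\varphi_Y(u)-\varphi_Y(u/q)\;.
\end{equation}
Hence $\varphi_Y(u)=1+\sum_{k\ge0}\Phi(u/q^k)$. The series converges absolutely
because $\Phi(u)=O(|u|)$.

This formula suffices for the optimal rate. For the optimal constant we need a
weighted version. Call a real sequence $a=(a_k)_{k\in\Z}$ a \emph{weight of
length $N$} if $a_k=0$ for $k<-N$ and $a_k=a_N=:a_\infty$ for $k\ge N$. Put
\begin{equation}\label{eq:b}
b_k=\ind{k=0}-a_k+a_{k-1}\;,
\end{equation}
which vanishes for $|k|>N$. Summation by parts gives
\begin{equation}\label{eq:inv}
a_\infty+\sum_ka_k\Phi(u/q^k)=\varphi_Y(u)-\sum_kb_k\varphi_Y(u/q^k)\;.
\end{equation}
The $a_k$ will govern the variance and the $b_k$ the bias.

\begin{remark}\label{rem:param}
Both parameters can be read from the data. Let $i$ be the first index in
$\{1,\dots,n-1\}$ such that $X_i^2=X_{i-1}X_{i+1}\ne0$, and set
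\[
\hat\alpha=\log\frac{X_i}{X_{i+1}}\;,\qquad
\hat\lambda=-\log\Bigl(\frac1n\,\#\{1\le j\le n:\
X_j=\rme^{-\hat\alpha}X_{j-1}\}\Bigr)\;.
\]
We shall see that $\hat\alpha=\alpha$ outside an event of exponentially small
probability. For positive jumps, estimating $\alpha$ from ratios of consecutive
observations is classical, see \cite{JMV,BDY}.
\end{remark}

\subsection{Smoothness classes and the minimax constant}

For $s>1/2$ and $K,L,p>0$, let
$\|f\|_{H^s}^2=\int(1+u^2)^s|\F f(u)|^2\,\rmd u$ and
\[
\Theta=\Bigl\{\theta\text{ density}:\ \int|y|^p\theta(y)\,\rmd y\le K\;,\
\|\theta\|_{H^s}\le L\Bigr\}\;.
\]
We always take continuous versions. With $p=4+m$, this is the class
$\Theta(K,L,s,m)$ of \cite{IMRS}. The minimax risk is
\[
\mathcal R_n=\inf_{\tilde\theta}\sup_{\theta\in\Theta}
\E_\theta\|\tilde\theta-\theta\|_\infty\;,
\]
where $\tilde\theta$ runs over all estimators based on $X_0,\dots,X_n$, including
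those that use $\alpha$ and $\lambda$. Set
\[
\kappa=\frac{2s-1}{2s+2}\;,\qquad
h=h_n=\Bigl(\frac{\log n}n\Bigr)^{\frac1{2s+2}}\;,\qquad
\psi_n=\Bigl(\frac{\log n}n\Bigr)^{\frac{2s-1}{4s+4}}
=h^{s-1/2}=\sqrt{\frac{\log n}{nh^3}}\;.
\]
For $x\in\R$, $u\ne0$ and $k\in\Z$, define
\begin{gather*}
S(z)=\frac{\alpha^2\rme^\lambda}{\lambda^2}\,z^2\gamma(z)\;,\qquad
\rho_k=\rho_k(x)=q^{-k}S(q^kx)\;,\\
r_k=u^2\rho_k\;,\qquad c_k=|u|^{2s}q^{-(2s+1)k}\;.
\end{gather*}
With $b_k$ as in \eqref{eq:b} and $N\ge0$, let
\begin{equation}\label{eq:GN}
G_N(u)=\min_{a_{-N-1},\dots,a_N}
\Bigl\{\sum_{k=-N-1}^Nr_ka_k^2+\sum_{k=-N}^N\frac{b_k^2}{c_k}\Bigr\}\;.
\end{equation}
This is Thomson's principle \cite{DS} for the effective resistance of a ladder
with series resistances $r_k$ and conductances $c_k$ to the ground. Eliminating
the variables from both ends gives
\begin{equation}\label{eq:cf}
\frac1{G_N(u)}=c_0+\cfrac1{r_0+\cfrac1{c_1+\cfrac1{r_1+\cdots}}}
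+\cfrac1{r_{-1}+\cfrac1{c_{-1}+\cfrac1{r_{-2}+\cdots}}}\;,
\end{equation}
where the fractions stop at $r_N$ and $r_{-N-1}$. The sequence $G_N$ increases to
a limit $G$. We put
\[
J(\theta,x)=\int_\R G(u)\,\rmd u\;,\qquad
R_\theta^2=L^2-\|\theta\|_{H^s}^2\;,\qquad \eta^2=\frac{2\pi}{s+1}\;,
\]
and finally
\begin{align}
\omega(\theta,x)&=\frac{\sqrt{J(\theta,x)}}{2\pi}
\Bigl(\frac{R_\theta^2}{1-\kappa}\Bigr)^{(1-\kappa)/2}
\Bigl(\frac{\eta^2}{\kappa}\Bigr)^{\kappa/2}\;,\label{eq:omega}\\
C^*=C^*(\alpha,\lambda)&=\frac12\sup_{\theta\in\Theta}\sup_{x\in\R}
\omega(\theta,x)\;.\label{eq:Cstar}
\end{align}
We write $J_N$ and $\omega_N$ when $G$ is replaced by $G_N$. In the proofs,
$\omega(\theta,x)\psi_n$ appears as the greatest height of a perturbation of
$\theta$, at an unknown location near $x$, that stays in $\Theta$ and cannot be
detected.

\subsection{Nonparametric estimation}

\begin{definition}[Filter]
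A filter of order $N\ge2$ is a map $u\mapsto a(u)$ from $\R$ to the weights of
length $N$ with the following properties. Each $a_k$ is even, of class
$\mathcal C^3$, and bounded by $N$ together with its first three derivatives.
Moreover $a_k(u)=\ind{k\ge0}$ for $|u|\le1/N$, and $a_k(u)=0$ for $|u|\ge N$.
\end{definition}

In the definitions of this subsection, $\alpha$ stands for $\hat\alpha$, also in
$q$ and $W_i$. Let $P_n$ and $\hat\varphi_n$ be the empirical measure and the
empirical characteristic function of $W_1,\dots,W_n$, and let
$\hat\Phi(u)=\alpha u\hat\varphi_n'(u)/(\hat\lambda\hat\varphi_n(u))$. In view of
\eqref{eq:inv}, each filter provides an estimator
\begin{equation}\label{eq:thetaa}
\hat\theta_a(x)=\frac1{2\pi}\int\rme^{-\rmi ux}
\Bigl(a_\infty(hu)+\sum_ka_k(hu)\,\hat\Phi(u/q^k)\Bigr)\rmd u\;.
\end{equation}
Its noise level is measured by
\[
\sigma_a^2(x)=\frac1{2\pi}\sum_kq^{-k}S(q^kx)\int u^2a_k(u)^2\,\rmd u\;.
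\]
We define $\hat\sigma_a$ by replacing $S$ with
\[
\hat S(z)=\frac{\alpha^2\rme^{2\hat\lambda}}{\hat\lambda^2}\,|z|\,n^{1/4}\,
P_n\{y:\ 1\le y/z\le1+n^{-1/4}\}\;\ind{0<|z|\le n^{1/10}}\;.
\]

Fix a sequence of filters $(a^{(j)})_{j\ge1}$ that contains, for every $N$, a
uniformly dense subset of the filters of order $N$. Fix positive integers
$\ell_n\to\infty$ such that $N_n:=\ell_n^4=o(\log\log n)$. Let
$\chi:\R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside
$[-2,2]$. The \emph{coarse} and \emph{fine} filters are
\[
a_k(u)=\ind{k\ge0}\chi(\ell_nu)\qquad\text{and}\qquad
a_k(u)=\ind{k\ge0}\chi(u/\ell_n)\;.
\]
We denote them by the subscripts $\co$ and $\fn$. Both have order $N_n$ for large
$n$. Let $\A_n$ consist of these two filters and of those $a^{(j)}$, $j\le N_n$,
that have order $N_n$. Put
\[
I_n=\{x:\ 1/\log n\le|x|\le\log n\}\;,\qquad\tau_n=h^{-s-1/2}(\log n)^{-2}\;.
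\]
In the spirit of Lepski's method \cite{Lep}, call a point $x\in I_n$
\emph{quiet} if
\begin{equation}\label{eq:quiet}
|\hat\theta_a(x)-\hat\theta_\co(x)|\le
\psi_n\Bigl(\frac{\hat\sigma_a(x)}{\sqrt{s+1}}+\frac1{\ell_n}\Bigr)
\qquad\text{for all }a\in\A_n\;.
\end{equation}
With $\hat C=C^*(\hat\alpha,\hat\lambda)$, the estimator $\hat\theta_n(x)$ is the
projection on $[0,n]$ of
\begin{equation}\label{eq:est}
\begin{cases}
\operatorname{median}\bigl(\hat\theta_\co(x)-\hat C\psi_n,\ \hat\theta_\fn(x),\
\hat\theta_\co(x)+\hat C\psi_n\bigr)&\text{if $x\in I_n$ is quiet},\\
\hat\theta_\fn(x)\,\ind{|x|\le\tau_n}&\text{otherwise}.
\end{cases}
\end{equation}
If one of the ingredients is undefined, we set $\hat\theta_n=0$.

\begin{theorem}\label{thm:main}
Assume \ref{SN1}--\ref{SN2}. Let $s>1/2$ and $K,L,p>0$ be such that $\Theta$
contains at least two densities. The following holds for all $\alpha,\lambda>0$.
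\begin{enumerate}[label=(\roman*)]
\item If $p>1$, then $0<C^*(\alpha,\lambda)<\infty$ and
\[
\lim_{n\to\infty}\frac{\mathcal R_n}{\psi_n}
=\lim_{n\to\infty}\frac1{\psi_n}\sup_{\theta\in\Theta}
\E_\theta\|\hat\theta_n-\theta\|_\infty=C^*(\alpha,\lambda)\;.
\]
\item If $p<1$, then $\mathcal R_n/\psi_n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound is proved in Section~\ref{sec:upper} and the lower bounds in
Section~\ref{sec:lower}.
\end{proof}

\begin{remark}
The rate \eqref{eq:old} is never the minimax rate. For $\lambda/\alpha>1/2$, it
exceeds $\psi_n$ by a power of $n$, and its exponent tends to zero as the pile-up
grows. For $\lambda/\alpha=1/2$, it exceeds $\psi_n$ by a power of $\log n$. For
$\lambda/\alpha<1/2$, it lies below our lower bound, so
\cite[Theorem~2.1]{IMRS} cannot hold as stated in that range. The discrepancy can
be traced to Section~5.4 of the arXiv version of that paper, where the factor $u$
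of the inversion formula is left out of the stochastic term.
\end{remark}

\begin{remark}
By \eqref{eq:cf}, $1/G_0=c_0+1/r_0+1/r_{-1}$. Optimizing over $a_k=t\ind{k\ge0}$,
$t\in\R$, gives $1/G\ge c_0+1/\sum_{k\ge0}r_k$. Integration in $u$ yields
\begin{equation}\label{eq:Jbounds}
\frac{\pi\,(\rho_0^{-1}+\rho_{-1}^{-1})^{-\kappa}}{(s+1)\sin(\pi\kappa)}
=J_0\le J\le
\frac{\pi\,(\sum_{k\ge0}\rho_k)^{\kappa}}{(s+1)\sin(\pi\kappa)}\;.
\end{equation}
Since $\gamma\ge\nu$, the constant $C^*$ is at least of order
$(\rme^\lambda/\lambda)^{\kappa/2}$ when $\lambda$ grows with $\alpha$ fixed.
This is where pile-up is paid for. The theorem concerns fixed $\lambda$ and makes
no claim when $\lambda$ is comparable to $\log n$. The boundary case $p=1$ is not
treated.
\end{remark}

\begin{remark}
The rate alone is attained by a simpler procedure. Take $\hat\theta_a$ for the
single filter $a_k=\ind{k\ge0}\chi$, set it to zero outside $[-\tau_n,\tau_n]$
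and project it on $[0,n]$. For $p>1$, Theorem~\ref{thm:dev} with $a^{(1)}=a$,
inequality \eqref{eq:CS} and Lemma~\ref{lem:sob}(b) show that its risk is
$O(\psi_n)$ uniformly on $\Theta$. This estimator only requires $s$.
\end{remark}

\begin{remark}\label{rem:adapt}
The exact constant cannot be attained adaptively in $s$. Let $p>1$ and $s'>s$. We
show in Section~\ref{sec:lower} that an estimator whose risk is $o(\psi_n)$ at
each density of $\Theta\cap H^{s'}$ has a maximal risk over $\Theta$ of at least
$(2C^*+o(1))\psi_n$. This agrees with the loss of efficiency found in \cite{Tsy}
for white noise.
\end{remark}

\section{Error bounds for the filtered estimators}\label{sec:bounds}

From here to the end of Section~\ref{sec:upper}, $p>1$. The letter $C$ denotes a
constant that depends neither on $n$ nor on $\theta\in\Theta$, and $D_n$ denotes
a quantity of the form $C^{N_n}$. Both may change from line to line. Note that
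$D_n=(\log n)^{o(1)}$. All statements hold for $n$ large enough, and this
threshold and the terms $o(\cdot)$ are uniform over $\Theta$. We put
\[
\varsigma=\min(1/2,p-1)\;,\qquad\epsilon_n=(\log n)^{-\varsigma/3}\;.
\]
Let $\theta_a$ be given by \eqref{eq:thetaa} with $\Phi$ in place of $\hat\Phi$.

The first result bounds the stochastic error with a sharp constant. It also shows
that this error is negligible on any small set chosen in advance.

\begin{theorem}\label{thm:dev}
Let $\theta\in\Theta$ and let $E$ be a non-random union of at most $\log n$
intervals of length $h$. There are events $\Omega_n'\subset\Omega_n$, with
$\PP_\theta(\Omega_n)\ge1-Cn^{-2}$ and $\PP_\theta(\Omega_n')\ge1-C/\log n$, such
that the following holds for all $a\in\A_n$, where
$e_a=|\hat\theta_a-\theta_a|/\psi_n$.
\begin{enumerate}[label=(\alph*)]
\item On $\Omega_n$, all estimators are well defined, $\hat\alpha=\alpha$,
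$|\hat\lambda-\lambda|\le\epsilon_n$ and
$\|\hat\sigma_a-\sigma_a\|_\infty\le\epsilon_n$. Moreover $e_a\le D_n$ on
$[-\tau_n,\tau_n]$, and $e_a\le\epsilon_n$ on $[-\tau_n,\tau_n]\setminus I_n$.
\item On $\Omega_n'$, we have $e_a\le\sigma_a/\sqrt{s+1}+\epsilon_n$ on $I_n$,
and $e_a\le\epsilon_n$ on $E\cap I_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is done in Section~\ref{sec:dev}.
\end{proof}

The second result shows that the bias matters only on such a small set. Large
bias and large noise therefore do not occur at the same points. The estimator
\eqref{eq:est} uses this to reach the factor $1/2$ in \eqref{eq:Cstar}.

\begin{theorem}\label{thm:bias}
Let $\theta\in\Theta$.
\begin{enumerate}[label=(\alph*)]
\item We have $\|\theta-\theta_a\|_\infty\le D_n\psi_n$ for all $a\in\A_n$, and
$\|\theta-\theta_\fn\|_\infty=o(\psi_n)$.
\item There is a union $E$ of at most $\log n$ intervals of length $h$ outside
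which $|\theta-\theta_a|\le\epsilon_n\psi_n$ for all $a\in\A_n$.
\item We have
\[
\sup_{x\in I_n}\min_{a\in\A_n}\Bigl\{\frac{|\theta(x)-\theta_a(x)|}{\psi_n}
+\frac{\sigma_a(x)}{\sqrt{s+1}}\Bigr\}\le2C^*+o(1)\;.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
This is done in Section~\ref{sec:bias}.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results on the innovations}

Let $w(z)=\min(|z|,1/|z|)^\varsigma$. Then $w\le1$,
$|w(z)-w(z')|\le|z-z'|^\varsigma$ and $w(q^kz)\le q^{|k|/2}w(z)$.

\begin{prop}\label{prop:S}
For all $\theta\in\Theta$ and $z,z'\in\R$,
\[
\gamma(z)+\gamma*\gamma(z)\le C(1+|z|)^{-1-p}\;,\qquad
|S(z)-S(z')|\le C(1+|z|)|z-z'|\;.
\]
In particular $z^2(\gamma+\gamma*\gamma)(z)\le Cw(z)$, $S\le Cw$ and
$\rho_k\le Cq^{-k}$. The constants are locally uniform in $(\alpha,\lambda)$.
\end{prop}
\begin{proof}
As $s>1/2$, we have $\|\theta\|_\infty\le C$. The two expressions in
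\eqref{eq:nu} and Markov's inequality give $\nu(z)\le C(1+|z|)^{-1-p}$. If $j$
numbers add up to $z$, one of them has modulus at least $|z|/j$. Hence
\[
\nu^{*j}(z)\le j\lambda^{j-1}\sup_{|v|\ge|z|/j}\nu(v)
\le Cj^{2+p}\lambda^{j-1}(1+|z|)^{-1-p}\;.
\]
The first bound follows, since
$\gamma+\gamma*\gamma\le\sum_{j\ge1}2^j\nu^{*j}/j!$. By \eqref{eq:nu}, the
function $g(z)=z\nu(z)$ is bounded and Lipschitz. From
$z\nu^{*j}(z)=j\,g*\nu^{*(j-1)}(z)$ we get $z\gamma(z)=g(z)+g*\gamma(z)$, which
is thus also bounded and Lipschitz. This gives the second bound.
\end{proof}

At $x=\pm\infty$ we set $\rho_k=0$, so that $G$, $J$ and $\omega$ vanish there.

\begin{prop}\label{prop:cont}
Every sequence in $\Theta$ has a subsequence that converges uniformly to an
element of $\Theta$, with pointwise convergence of the Fourier transforms. If
$\Theta$ carries the uniform norm, then $\rho_k$ and $J$ are continuous functions
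of $(\alpha,\lambda,\theta,x)\in(0,\infty)^2\times\Theta\times[-\infty,\infty]$.
The function $C^*$ is finite and continuous.
\end{prop}
\begin{proof}
The moment bound gives tightness, so along a subsequence $\F\theta_m$ converges
pointwise to a characteristic function. By Fatou's lemma, the limit is $\F\theta$
for some $\theta\in\Theta$. Since $\int_{|u|>T}|\F\theta_m|\le CT^{1/2-s}$, the
convergence holds in $L^1$, and $\theta_m\to\theta$ uniformly.

Now let $(\alpha_m,\lambda_m,\theta_m,x_m)$ converge. The limit density is
continuous and vanishes at infinity, so $\nu_m\to\nu$ uniformly by \eqref{eq:nu}.
The inequality
$\|\nu_m^{*j}-\nu^{*j}\|_\infty\le
j\max(\lambda,\lambda_m)^{j-1}\|\nu_m-\nu\|_\infty$ shows that
$\gamma_m\to\gamma$ uniformly. As $S_m\le Cw$, also $S_m\to S$ uniformly, and
each $\rho_k$ converges. By Lemma~\ref{lem:ladder}, $G(u)$ converges for each
$u\neq0$, and $J$ converges by dominated convergence. Finally, $J$ is uniformly
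continuous on compact sets, and $R_\theta\le L$ does not depend on
$(\alpha,\lambda)$. This proves the claim on $C^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dev}}\label{sec:dev}

\paragraph{Step 1: the auxiliary estimators.}
Given that $W_i\ne0$, the law of $X_i$ has a density. Iterating the
autoregression, an atom of the stationary law has mass at most
$\rme^{-\lambda j}$ for every $j$. So almost surely no $X_i$ is zero. Given the
past and $W_{i+1}\ne0$, the variable $X_{i+1}$ has a density. Hence
$X_i^2=X_{i-1}X_{i+1}$ almost surely forces $W_{i+1}=0$, that is,
$X_i/X_{i+1}=q$. Conversely, this equation holds when $W_i=W_{i+1}=0$. Thus
$\hat\alpha=\alpha$ with probability at least
$1-(1-\rme^{-2\lambda})^{\lfloor n/2\rfloor}$.

Let $\Omega^0_n$ be the event on which $\hat\alpha=\alpha$,
$n^{-1}\sum_i|W_i|\le n^2$ and
\[
\sup_{I\text{ interval}}|P_n(I)-P(I)|
+\sup_{|v|\le n}|\hat\varphi_n(v)-\varphi(v)|\le C\sqrt{\log n/n}\;.
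\]
For $C$ large, $\PP_\theta(\Omega_n^0)\ge1-Cn^{-2}$. Indeed, the second condition
is handled by Markov's inequality and the first supremum by the
Dvoretzky--Kiefer--Wolfowitz inequality. For the second supremum, apply
Hoeffding's inequality on a grid of mesh $n^{-3}$, and note that
$\hat\varphi_n-\varphi$ is $Cn^2$-Lipschitz under the second condition.

On $\Omega_n^0$, taking $I=\{0\}$ gives
$|\hat\lambda-\lambda|\le C\sqrt{\log n/n}$. For $0<|z|\le n^{1/10}$, replacing
$(P_n,\hat\lambda)$ by $(P,\lambda)$ changes $\hat S(z)$ by at most
$Cn^{-3/20}\sqrt{\log n}$ and turns it into
$n^{1/4}\int_1^{1+n^{-1/4}}t^{-2}S(tz)\,\rmd t$. By Proposition~\ref{prop:S},
this is within $C(1+z^2)n^{-1/4}\le Cn^{-1/20}$ of $S(z)$. For $|z|>n^{1/10}$ we
have $S(z)\le Cn^{-\varsigma/10}$. Therefore
$\|\hat S-S\|_\infty\le Cn^{-\varsigma/10}$ and
$\|\hat\sigma_a-\sigma_a\|_\infty\le D_nn^{-\varsigma/20}\le\epsilon_n$.

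\paragraph{Step 2: linearization.}
We work on $\Omega_n^0$. In \eqref{eq:thetaa} only $|u|\le N_n/h$ and $k\ge-N_n$
contribute, and then $|u|/q^k\le n$. Put $\Xi=\hat\varphi_n/\varphi-1$ and
$U=\log(1+\Xi)-\Xi$. For $|v|\le n$ we have $|\Xi(v)|\le1/2$, so the estimators
are well defined, and
\[
|U(v)|\le|\Xi(v)|^2\le C\min\Bigl(\frac{\log n}n,\,n^4v^2\Bigr)\;,\qquad
\hat\Phi(v)=\frac\lambda{\hat\lambda}
\Bigl(\Phi(v)+\frac{\alpha v}\lambda\bigl(\Xi'(v)+U'(v)\bigr)\Bigr)\;.
\]
Insert this into \eqref{eq:thetaa}. By \eqref{eq:inv},
$|\sum_ka_k(hu)\Phi(u/q^k)|\le D_n$, so the term $(\lambda/\hat\lambda-1)\Phi$
contributes at most $D_nh^{-1}\sqrt{\log n/n}=D_nh^s$. After an integration by
parts, the term in $U'$ contributes at most
\[
C\sum_{k\ge-N_n}\int\Bigl|\frac{\rmd}{\rmd u}
\bigl(\rme^{-\rmi ux}u\,a_k(hu)\bigr)\Bigr|\,|U(u/q^k)|\,\rmd u
\le D_n\frac{(1+|x|)(\log n)^2}{nh^2}\;.
\]
Here we used $\sum_{j\ge0}\min(\log n/n,n^6q^{-2j})\le C(\log n)^2/n$. By the
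definition of $\tau_n$, we obtain
\begin{equation}\label{eq:lin}
\sup_{|x|\le\tau_n}\Bigl|\hat\theta_a(x)-\theta_a(x)
-\frac\lambda{\hat\lambda}Z_a(x)\Bigr|\le\frac{D_n\psi_n}{\log n}\;,
\end{equation}
where, with $\Xi$ computed from the true innovations,
\[
Z_a(x)=\frac\alpha{2\pi\lambda}\sum_k\int\rme^{-\rmi ux}a_k(hu)\,
\frac u{q^k}\,\Xi'(u/q^k)\,\rmd u\;.
\]
The function $1/\varphi$ is the Fourier transform of the signed measure
$\mu=\rme^\lambda(\delta_0+\gamma^-(z)\,\rmd z)$, where
$\gamma^-=\sum_{j\ge1}(-1)^j\nu^{*j}/j!$ satisfies $|\gamma^-|\le\gamma$. So
$\Xi$ is the Fourier transform of $(P_n-P)*\mu$, which has a finite first moment.
Fubini's theorem gives $Z_a(x)=(P_n-P)\xi_x$ with
\begin{gather*}
\xi_x=\frac{\alpha\rme^\lambda}\lambda\sum_{k\ge-N_n}(\zeta_k+\bar\zeta_k)\;,
\qquad
\zeta_k(z)=\frac{q^{-k}z}{h^2}\,A_k\Bigl(\frac{x-q^{-k}z}h\Bigr)\;,\\
\bar\zeta_k(y)=\int\zeta_k(y+z)\gamma^-(z)\,\rmd z\;,\qquad
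A_k(t)=\frac1{2\pi}\int\rme^{-\rmi ut}\,\rmi u\,a_k(u)\,\rmd u\;.
\end{gather*}
The functions $A_k$ are real, and $\sigma_a^2(x)=\sum_k\rho_k(x)\int A_k^2$ by
Plancherel's identity. Three integrations by parts give
$|A_k^{(j)}(t)|\le D_n(1+|t|)^{-3}$ for $j=0,1,2$.

\paragraph{Step 3: envelope and variance.}
We claim that, for all $x$ and $j=0,1,2$,
\begin{equation}\label{eq:crude}
\|h^j\partial_x^j\xi_x\|_\infty\le D_n\frac{1+|x|}{h^2}\;,\qquad
h^3P(h^j\partial_x^j\xi_x)^2\le D_n\bigl(w(x)+h^\varsigma\bigr)\;.
\end{equation}
The operator $h^j\partial_x^j$ replaces $A_k$ by $A_k^{(j)}$, so it suffices to
treat $j=0$. Let $y_k=q^{-k}z$. In the sum $\sum_k|y_k|(1+|x-y_k|/h)^{-3}$, the
terms with $|y_k|\le2(|x|+h)$ add up to at most $C(|x|+h)$. Each other term is at
most $8h^3/y_k^2$, and these add up to at most $Ch$. As $\gamma^-$ is integrable,
the first bound follows.

For the second bound, $\zeta_k(0)=0$ gives
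$P\zeta_k^2=\rme^{-\lambda}\int\zeta_k^2\gamma$. The Cauchy--Schwarz inequality
gives $P\bar\zeta_k^2\le C\int\zeta_k^2(\gamma+\gamma*\gamma)$. Substituting
$z=q^k(x-ht)$ and using Proposition~\ref{prop:S}, we find
\begin{gather}
\frac{\alpha^2\rme^{2\lambda}}{\lambda^2}\,h^3P\zeta_k^2
=\int\rho_k(x-ht)A_k(t)^2\,\rmd t\;,\label{eq:var1}\\
h^3\bigl(P\zeta_k^2+P\bar\zeta_k^2\bigr)
\le Cq^{-k}\int w\bigl(q^k(x-ht)\bigr)A_k(t)^2\,\rmd t\;.\label{eq:var2}
\end{gather}
The right side of \eqref{eq:var2} is at most
$D_nq^{-k+|k|/2}(w(x)+h^\varsigma)$. Summing the square roots over $k\ge-N_n$
proves \eqref{eq:crude}.

Next we prove the sharp bound
\begin{equation}\label{eq:sharp}
(h^3P\xi_x^2)^{1/2}\le\sigma_a(x)+h^{1/20}\qquad(x\in I_n)\;.
\end{equation}
Put $\beta_n=h^{1/8}(\log n)^{1/4}$. We have
$\|\bar\zeta_k\|_\infty\le\|\gamma\|_\infty\|\zeta_k\|_1\le D_nq^kh^{-1}\log n$.
Together with \eqref{eq:var2} and $w\le1$, this gives
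\[
(h^3P\bar\zeta_k^2)^{1/2}\le D_n\min\bigl(q^{-k/2},\,q^kh^{1/2}\log n\bigr)
\le D_nq^{-k/8}\beta_n\;.
\]
So the $\bar\zeta_k$ contribute at most $D_n\beta_n$ to the left side of
\eqref{eq:sharp}. Split each $\zeta_k$ into its restriction to the interval
$q^k[x-\sqrt h,x+\sqrt h]$ and a remainder. The remainders correspond to
$|t|>h^{-1/2}$ in \eqref{eq:var1}, and contribute at most
$D_n\sum_{k\ge-N_n}q^{-k/2}\sqrt h\le D_n\sqrt h$. Since $|x|\ge1/\log n$, the
intervals are pairwise disjoint, so the restrictions are orthogonal in $L^2(P)$.
Proposition~\ref{prop:S} and the inequality $\min(1,y)\le y^{1/4}$ give
\begin{equation}\label{eq:modulus}
\sum_{k\ge-N_n}\sup_{|y-x|\le\sqrt h}|\rho_k(y)-\rho_k(x)|
\le C\sum_{k\ge-N_n}q^{-k}\bigl((1+q^k\log n)q^k\sqrt h\bigr)^{1/4}
\le D_n\beta_n\;.
\end{equation}
By \eqref{eq:var1}, the restrictions thus contribute at most
$(\sigma_a^2(x)+D_n\beta_n)^{1/2}$. This proves \eqref{eq:sharp}.

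\paragraph{Step 4: uniform deviations.}
Bernstein's inequality \cite[Theorem~2.10]{BLM} states that, for bounded $\xi$
and $t>0$,
\[
|(P_n-P)\xi|\le\sqrt{2tP\xi^2/n}+t\|\xi\|_\infty/n
\]
with probability at least $1-2\rme^{-t}$. For $|x|\le\tau_n$ and $t\le7\log n$,
it yields, with that probability,
\begin{equation}\label{eq:bern}
\frac{|Z_a(x)|}{\psi_n}\le\Bigl(\frac{2t}{\log n}\,h^3P\xi_x^2\Bigr)^{1/2}
+\frac{D_n}{(\log n)^2}\;.
\end{equation}
The same holds for $hZ_a'(x)$, with $h\partial_x\xi_x$ in place of $\xi_x$.

Apply both bounds with $t=7\log n$, for all $a\in\A_n$, on a grid of mesh
$n^{-3}$ in $[-\tau_n,\tau_n]$. Since $\tau_n\le n^{1/2}$ and $1/h\le n^{1/3}$,
there are at most $n^4$ inequalities, and $Z_a$ and $hZ_a'$ are $n^2$-Lipschitz on
this interval by \eqref{eq:crude}. We obtain an event
$\Omega_n\subset\Omega_n^0$, of probability at least $1-Cn^{-2}$, on which
\begin{equation}\label{eq:unif}
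\frac{|Z_a(x)|+h|Z_a'(x)|}{\psi_n}\le D_n\bigl(\sqrt{w(x)}+(\log n)^{-2}\bigr)
\qquad(|x|\le\tau_n)\;.
\end{equation}
Outside $I_n$ we have $w\le(\log n)^{-\varsigma}$. So (a) follows from
\eqref{eq:lin} and Step~1.

For (b), cover $I_n$ and $E\cap I_n$ by nets of mesh $h/\log n$ contained in
these sets. The nets have at most $C(\log n)^2/h$ and $C(\log n)^2$ points. Apply
\eqref{eq:bern} with $t=\log(1/h)+4\log\log n$ on the first net, and with
$t=4\log\log n$ on the second. The total probability of failure is at most
$CN_n(\log n)^{-2}$. Let $\Omega_n'$ be the part of $\Omega_n$ where no failure
occurs. We have $2\log(1/h)\le\log n/(s+1)$ and $\sigma_a\le D_n$. By
\eqref{eq:sharp}, the ratio $|Z_a|/\psi_n$ is therefore at most
$\sigma_a/\sqrt{s+1}+o(\epsilon_n)$ on the first net, and $o(\epsilon_n)$ on the
second. Moving to the nearest point of the net changes $Z_a/\psi_n$ by at most
$D_n/\log n$, by \eqref{eq:unif}. It changes $\sigma_a^2$ by at most
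$D_n\beta_n$, by \eqref{eq:modulus}. With \eqref{eq:lin}, this proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:bias}}\label{sec:bias}

Let $a$ be a filter of order $N$. By \eqref{eq:inv},
\begin{equation}\label{eq:bias}
\F(\theta-\theta_a)(u)=\sum_{|k|\le N}b_k(hu)\,\varphi_Y(u/q^k)\;,
\end{equation}
and each $b_k$ vanishes on $[-1/N,1/N]$. For $a\in\A_n$, it follows that
$f_a(t)=(\theta-\theta_a)(ht)/\psi_n$ satisfies
\[
\|f_a\|_{H^s}^2\le D_n\sum_{|k|\le N_n}h^{-2s-1}
\int|v|^{2s}\Bigl|\varphi_Y\Bigl(\frac v{hq^k}\Bigr)\Bigr|^2\rmd v\le D_n\;.
\]
By Lemma~\ref{lem:sob}(a),
$\sum_{a\in\A_n}\sum_{j\in\Z}\sup_{[j,j+1]}f_a^2\le D_n$. This proves the first
claim of (a). It also proves (b), because $\max_a|f_a|$ can exceed $\epsilon_n$
on at most $D_n\epsilon_n^{-2}\le\log n$ of the intervals $[j,j+1]$. For the fine
filter,
\[
\|\theta-\theta_\fn\|_\infty\le\int_{|u|\ge\ell_n/h}|\varphi_Y|
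\le C(h/\ell_n)^{s-1/2}=o(\psi_n)\;.
\]

To prove (c), take any sequences $\theta_n\in\Theta$ and $x_n\in I_n$. By
Proposition~\ref{prop:cont}, it suffices to bound the upper limit of the minimum
along a subsequence on which $\theta_n\to\theta\in\Theta$ uniformly,
$\F\theta_n\to\F\theta$ pointwise and $x_n\to x\in[-\infty,\infty]$. Fix
$a=a^{(j)}$, of order $N$ say. It belongs to $\A_n$ for large $n$. With $r_k$
computed at $(\theta,x)$, put
\begin{equation}\label{eq:BV}
B(a)=\int\sum_k\frac{b_k(u)^2}{c_k}\,\rmd u\;,\qquad
V(a)=\int\sum_kr_ka_k(u)^2\,\rmd u\;.
\end{equation}
Since $\rho_k\le Cq^{-k}$, dominated convergence shows that $\sigma_a^2(x_n)$,
computed under $\theta_n$, tends to $V(a)/2\pi$.

Invert \eqref{eq:bias} and substitute $u=q^kv$ in the $k$-th term. This gives
\[
\theta_n(x_n)-(\theta_n)_a(x_n)=\frac1{2\pi}\int\F\theta_n(v)
\sum_{|k|\le N}q^k\rme^{-\rmi q^kvx_n}b_k(q^khv)\,\rmd v\;.
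\]
The sum vanishes for $|v|\le v_n:=1/(Nq^Nh)$. By the Cauchy--Schwarz inequality,
\begin{multline}\label{eq:CS}
\frac{|\theta_n(x_n)-(\theta_n)_a(x_n)|^2}{\psi_n^2}
\le\frac1{4\pi^2}\int_{|v|>v_n}|v|^{2s}|\F\theta_n(v)|^2\,\rmd v\\
\times\int|v|^{-2s}\Bigl|\sum_{|k|\le N}q^k\rme^{-\rmi q^kvx_n/h}
b_k(q^kv)\Bigr|^2\rmd v\;.
\end{multline}
The first integral is at most
$L^2-\int_{|v|\le v_n}(1+v^2)^s|\F\theta_n|^2$, so its upper limit is at most
$R_\theta^2$ by Fatou's lemma. In the second integral, the diagonal terms add up
to $B(a)$. The other terms tend to zero by the Riemann--Lebesgue lemma, because
$|x_n|/h\to\infty$. The upper limit of the minimum in (c) is therefore at most
\[
\inf_j\frac{R_\theta\sqrt{B(a^{(j)})}+\eta\sqrt{V(a^{(j)})}}{2\pi}\;.
\]
By Lemma~\ref{lem:filter}, this is at most $\omega(\theta,x)\le2C^*$.\qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}\label{sec:upper}

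Apply Theorem~\ref{thm:dev} with the set $E$ of Theorem~\ref{thm:bias}(b). Since
$0\le\theta\le C$, the projection on $[0,n]$ does not increase the error, so we
bound the error of \eqref{eq:est}. On $\Omega_n'$ we have $\hat C=C^*+o(1)$ by
Proposition~\ref{prop:cont}. We distinguish three cases on this event.

\paragraph{Case $x\notin I_n$.}
If $|x|>\tau_n$, the error is $\theta(x)=o(\psi_n)$ by Lemma~\ref{lem:sob}(b).
Otherwise it is the error of $\hat\theta_\fn(x)$, which is $o(\psi_n)$ by
part~(a) of Theorems~\ref{thm:dev} and~\ref{thm:bias}.

\paragraph{Case $x\in I_n\setminus E$.}
For all $a\in\A_n$,
\[
|\hat\theta_a(x)-\theta(x)|\le
\psi_n\bigl(\sigma_a(x)/\sqrt{s+1}+2\epsilon_n\bigr)\;.
\]
Now $\sigma_\co\le C\ell_n^{-3/2}$, $\sigma_a\le\hat\sigma_a+\epsilon_n$ and
$\epsilon_n=o(1/\ell_n)$. So \eqref{eq:quiet} holds and $x$ is quiet. The error
is at most $|\hat\theta_\co(x)-\theta(x)|+\hat C\psi_n=(C^*+o(1))\psi_n$.

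\paragraph{Case $x\in I_n\cap E$.}
Here $\hat\theta_a(x)=\theta_a(x)+o(\psi_n)$ uniformly in $a\in\A_n$. In
particular $\hat\theta_\fn(x)=\theta(x)+o(\psi_n)$, which settles the case where
$x$ is not quiet. If $x$ is quiet, let $a$ attain the minimum in
Theorem~\ref{thm:bias}(c). By \eqref{eq:quiet},
\[
|\hat\theta_\fn(x)-\hat\theta_\co(x)|
\le|\theta(x)-\theta_a(x)|+|\hat\theta_a(x)-\hat\theta_\co(x)|+o(\psi_n)
\le(2C^*+o(1))\psi_n\;.
\]
The median in \eqref{eq:est} thus lies within $(2C^*-\hat C+o(1))\psi_n$ of
$\hat\theta_\fn(x)$, and its error is again at most $(C^*+o(1))\psi_n$.

\paragraph{Conclusion.}
For $|x|\le\tau_n$, the value \eqref{eq:est} always lies between
$\hat\theta_\co(x)$ and $\hat\theta_\fn(x)$. So the uniform error is at most
$D_n\psi_n$ on $\Omega_n$. It never exceeds $n$. Hence
\[
\E_\theta\|\hat\theta_n-\theta\|_\infty
\le(C^*+o(1))\psi_n+\frac{D_n\psi_n}{\log n}+\frac Cn=(C^*+o(1))\psi_n\;,
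\]
uniformly over $\Theta$.\qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bounds}\label{sec:lower}

Now $p>0$ is arbitrary. Call $\theta_0\in\Theta$ \emph{regular with exponent
$p'>p$} if it satisfies both constraints of $\Theta$ strictly, belongs to every
Sobolev space $H^{s'}$, and $(1+|y|)^{1+p'}\theta_0(y)$ is bounded away from zero
and infinity.

\begin{prop}\label{prop:lower}
Let $\theta_0$ be regular, $x\ne0$ and $N\ge0$. Then
\[
\liminf_{n\to\infty}\frac1{\psi_n}\inf_{\tilde\theta}
\Bigl\{\E_{\theta_0}\|\tilde\theta-\theta_0\|_\infty
+\sup_{\theta\in\Theta}\E_\theta\|\tilde\theta-\theta\|_\infty\Bigr\}
\ge\omega_N(\theta_0,x)\;.
\]
\end{prop}

\begin{proof}
The quantities $F,\nu,\gamma,P,S,\rho_k$ refer to $\theta_0$, and constants may
depend on $\theta_0$, $x$, $N$ and the functions $\Gamma_k$ below. By
\eqref{eq:nu}, $\nu$ is continuous and comparable to $(1+|z|)^{-1-p'}$. So
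$\gamma$ is continuous and positive, and all $\rho_k$ are positive. For $v$ in a
bounded set, $\nu(z-v)\le C\nu(z)$ for all $z$. Since $\gamma$ is the convolution
of $\nu$ with a positive measure, we also have, for such $v$,
\begin{equation}\label{eq:shift}
\gamma(z-v)\le C\gamma(z)\qquad(z\in\R)\;.
\end{equation}

\paragraph{Step 1: the alternatives.}
Fix $\varepsilon\in(0,\omega_N(\theta_0,x))$ and take the functions $\Gamma_k$ of
Lemma~\ref{lem:dual}. Let $[-T,T]$ contain their supports. For
$1\le j\le M:=\lfloor1/(h\log n)\rfloor$, put $x_j=x+3Tjh$ and
\[
F_j(y)=F(y)+h^{s+1/2}\sum_{|k|\le N}\Gamma_k\Bigl(\frac{q^{-k}y-x_j}h\Bigr)\;,
\qquad\theta_j=F_j'\;.
\]
All limits below are uniform in $j$. We have $x_j\to x$. For large $n$, the
intervals $q^k[x_j-Th,x_j+Th]$, with $-N-1\le k\le N$ and $j\le M$, are pairwise
disjoint and lie in a fixed compact subset of $\R\setminus\{0\}$. Hence
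$\theta_j$ is a density that satisfies the moment constraint, and
\begin{equation}\label{eq:sep}
\|\theta_j-\theta_0\|_\infty\ge(\theta_j-\theta_0)(x_j)=\psi_n\Gamma_0'(0)
\ge d_n:=\bigl(\omega_N(\theta_0,x)-\varepsilon\bigr)\psi_n\;.
\end{equation}
By the Riemann--Lebesgue lemma, in the notation of Lemma~\ref{lem:dual},
\[
\|\theta_j-\theta_0\|_{H^s}^2=\int(h^2+v^2)^s
\Bigl|\sum_k\rme^{\rmi q^kvx_j/h}\,\F(\Gamma_k')(q^kv)\Bigr|^2\rmd v
\longrightarrow\mathcal E(\Gamma)\;.
\]
The differences $\theta_j-\theta_0$ are bounded in $H^s$ and tend to zero in
$L^2$, so they tend to zero weakly in $H^s$. Thus
$\|\theta_j\|_{H^s}^2\to\|\theta_0\|_{H^s}^2+\mathcal E(\Gamma)<L^2$, and
$\theta_j\in\Theta$ for large $n$.

\paragraph{Step 2: a simpler experiment.}
Observing $X_0,\dots,X_n$ is the same as observing the independent variables
$X_0,W_1,\dots,W_n$. The variable $X_0$ is the sum of the points of a Poisson
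process with intensity $\lambda\PP(Y_1/z>1)/(\alpha|z|)$. Under $\theta_j$ and
$\theta_0$ these intensities differ by $\lambda|F_j-F|(z)/(\alpha|z|)$, whose
integral tends to zero. By coupling the two Poisson processes, the total
variation distance between the two laws of $X_0$ tends to zero.

Under $\theta_j$, the innovations have law $P^{(j)}$ with L\'evy density
$\nu+\Delta_j$, where by \eqref{eq:nu}
\[
\Delta_j(z)=\frac{\lambda h^{s+1/2}}{\alpha z}\sum_{k=-N-1}^N
(\Gamma_{k+1}-\Gamma_k)\Bigl(\frac{q^{-k}z-x_j}h\Bigr)\;.
\]
Both L\'evy densities have mass $\lambda$, so $\int\Delta_j=0$. Put
$g_j=\Delta_j/\gamma$. The $g_j$ have disjoint supports, vanish at the origin and
tend to zero uniformly. In particular, $\tilde P^{(j)}=(1+g_j)P$ is a probability
measure. The difference $P^{(j)}-\tilde P^{(j)}$ has density
\[
\rme^{-\lambda}\Bigl(\sum_{m\ge2}\frac{\Delta_j^{*m}}{m!}
+\sum_{m\ge1}\frac{\gamma*\Delta_j^{*m}}{m!}\Bigr)\;.
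\]
We have $|\Delta_j|\le\gamma$ and $\|\Delta_j\|_1\le Ch^{s+3/2}$. By
\eqref{eq:shift}, $|\Delta_j|*\gamma\le Ch^{s+3/2}\gamma$. Iterating this bound,
the last display is at most $Ch^{s+3/2}\gamma$ in modulus. So the chi-square
divergence satisfies
\[
n\chi^2(P^{(j)},\tilde P^{(j)})\le Cnh^{2s+3}=Ch\log n\to0\;.
\]
It dominates the Kullback--Leibler divergence. By Pinsker's inequality, the total
variation distance between the $n$-fold products tends to zero.

\paragraph{Step 3: the mixture cannot be detected.}
We use the truncated second moment method, see \cite{IS}. Let
$\Lambda_j=\prod_{i=1}^n(1+g_j(W_i))$. Substituting $z=q^k(x_j+ht)$ and using
$nh^{2s+2}=\log n$, we get
\[
nPg_j^2=\log n\sum_{k=-N-1}^N\int
\frac{(\Gamma_{k+1}-\Gamma_k)(t)^2}{\rho_k(x_j+ht)}\,\rmd t
=\Bigl(\frac{\mathcal I(\Gamma)}{2\pi}+o(1)\Bigr)\log n\;.
\]
Recall that $\log M\sim\log n/(2s+2)$. When the $W_i$ have law $\tilde P^{(j)}$,
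the variable $\log\Lambda_j$ has variance $O(\log n)$ and mean
\[
nP\bigl[(1+g_j)\log(1+g_j)\bigr]=\bigl(\tfrac12+o(1)\bigr)nPg_j^2
=\bigl(\mathcal I(\Gamma)/\eta^2+o(1)\bigr)\log M\;.
\]
Choose $\delta$ with $\mathcal I(\Gamma)/\eta^2<\delta<1$ and put
$\Lambda_j'=\Lambda_j\ind{\Lambda_j\le M^\delta}$. Chebyshev's inequality gives
$\E_{\theta_0}\Lambda_j'\to1$. Moreover
$\E_{\theta_0}(\Lambda_j')^2\le M^\delta$, and for $j\ne l$,
\[
\E_{\theta_0}\Lambda_j'\Lambda_l'\le\E_{\theta_0}\Lambda_j\Lambda_l
=\bigl(1+P(g_jg_l)\bigr)^n=1\;.
\]
So $M^{-1}\sum_j\Lambda_j'\to1$ in $L^2(\PP_{\theta_0})$, and hence
$M^{-1}\sum_j\Lambda_j\to1$ in $L^1(\PP_{\theta_0})$. With Step~2, the total
variation distance between the laws of the sample under $\PP_{\theta_0}$ and under
$M^{-1}\sum_j\PP_{\theta_j}$ tends to zero.

\paragraph{Step 4: the risk.}
For any estimator $\tilde\theta$, let
$H=\min(\|\tilde\theta-\theta_0\|_\infty,d_n)$. By \eqref{eq:sep},
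$\|\tilde\theta-\theta_j\|_\infty\ge d_n-H$. Since $0\le H\le d_n$, Step~3 gives
\[
\E_{\theta_0}\|\tilde\theta-\theta_0\|_\infty
+\frac1M\sum_j\E_{\theta_j}\|\tilde\theta-\theta_j\|_\infty
\ge d_n+\E_{\theta_0}H-\frac1M\sum_j\E_{\theta_j}H\ge(1-o(1))\,d_n\;,
\]
uniformly in $\tilde\theta$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\paragraph{End of the proof of Theorem~\ref{thm:main}.}
By Proposition~\ref{prop:lower},
$\liminf\mathcal R_n/\psi_n\ge\omega_N(\theta_0,x)/2$ for all regular $\theta_0$,
all $x\ne0$ and all $N$.

Let $p>1$. By monotone convergence, $\omega_N\uparrow\omega$. Note that $\omega$
vanishes if $x=0$ or $R_\theta=0$, and that convergence in $H^s$ implies uniform
convergence. By Lemma~\ref{lem:regular} and Proposition~\ref{prop:cont}, the
supremum of $\omega(\theta_0,x)$ over regular $\theta_0$ and $x\ne0$ thus equals
$2C^*$. It is positive by \eqref{eq:Jbounds}. Together with
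Section~\ref{sec:upper}, this proves (i). Remark~\ref{rem:adapt} follows as well,
because the first term in Proposition~\ref{prop:lower} is $o(\psi_n)$ for the
estimators considered there.

Let $p<1$. By Lemma~\ref{lem:regular}, there is a regular $\theta_0$ with
exponent $p'\in(p,1)$. Since $\gamma\ge\nu$, the function $S(x)$ is at least of
order $x^{1-p'}$ as $x\to\infty$. So $\rho_0(x)$ and $\rho_{-1}(x)$ tend to
infinity, and $\omega_0(\theta_0,x)\to\infty$ by \eqref{eq:Jbounds}. This proves
(ii).\qed

\appendix
\section{Useful lemmas}

The first three lemmas concern the extremal problem \eqref{eq:GN}. For a weight
$a$ and $u\neq0$, put $Q(u,a)=\sum_{k\in\Z}(r_ka_k^2+b_k^2/c_k)$. We use the
weighted inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
y+z\ge\Bigl(\frac y{1-\kappa}\Bigr)^{1-\kappa}\Bigl(\frac z\kappa\Bigr)^\kappa
\qquad(y,z\ge0)\;,
\end{equation}
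which is an equality when $y/(1-\kappa)=z/\kappa$.

\begin{lemma}\label{lem:ladder}
Let $p>1$ and $\theta\in\Theta$. For each $u\ne0$, $G_N(u)$ is a continuous
function of $(r_k)$ and $(c_k)$, and $G(u)=\inf_aQ(u,a)$, the infimum being over
all weights. Moreover
\[
G(u)-G_N(u)\le C(u^2+|u|^{-2s})q^{-N}\;,\qquad G(u)\le\min(Cu^2,|u|^{-2s})\;,
\]
uniformly in $(\theta,x)$ and locally uniformly in $(\alpha,\lambda)$.
\end{lemma}
\begin{proof}
In the variables $t_k=a_k+\ind{k<0}$ we have $b_k=t_{k-1}-t_k$. Projecting every
$t_k$ on $[0,1]$ increases no $|a_k|$ and no $|b_k|$. So the minimum in
\eqref{eq:GN} may be restricted to $|a_k|\le1$, which gives the continuity.
Clearly $G_N(u)\le Q(u,a)$ for every weight $a$. Conversely, extend a minimizer
with $|a_k|\le1$ by $a_k=a_N$ for $k>N$ and $a_k=0$ for $k<-N-1$. Since
$\rho_k\le Cq^{-k}$, the resulting weight satisfies
\[
Q(u,a)\le G_N(u)+\sum_{k>N}r_k+\frac1{c_{-N-1}}
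\le G_N(u)+C(u^2+|u|^{-2s})q^{-N}\;.
\]
This proves the formula for $G$ and the first inequality. The second follows from
the choices $a_k=\ind{k\ge0}$ and $a=0$.
\end{proof}

The next lemma provides nearly optimal filters for the upper bound.

\begin{lemma}\label{lem:filter}
Let $p>1$, $\theta\in\Theta$ and $x\in[-\infty,\infty]$. With the notation
\eqref{eq:BV},
\[
\inf_j\Bigl\{R_\theta\sqrt{B(a^{(j)})}+\eta\sqrt{V(a^{(j)})}\Bigr\}
\le2\pi\,\omega(\theta,x)\;.
\]
\end{lemma}
\begin{proof}
On the filters of a given order, $B$ and $V$ are continuous for the uniform norm.
We may therefore take the infimum over all filters.

For $t\ge1$ we have $t^{-2s}Q(u,a)\le Q(tu,a)\le t^2Q(u,a)$, so $G$ is continuous
on $(0,\infty)$. Let $0<\delta<1$. By Lemma~\ref{lem:ladder} and compactness,
$[\delta,1/\delta]$ is covered by finitely many open subintervals of
$(\delta/2,2/\delta)$, on each of which a fixed weight satisfies
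$Q(u,a)\le G(u)+\delta^2$. Add to this cover the set $[0,\delta)$ with the weight
$\ind{k\ge0}$, and the set $(1/\delta,\infty)$ with the weight $0$. Glue these
weights by a smooth partition of unity, and extend the result to an even
function. We obtain a filter $a$. Since $Q(u,\cdot)$ is convex,
\[
Q(u,a(u))\le G(u)+\delta^2\ind{|u|\le2/\delta}+Cu^2\ind{|u|<\delta}
+|u|^{-2s}\ind{|u|>1/\delta}\;.
\]
Given $\varepsilon>0$, we thus have $B(a)+V(a)\le J+\varepsilon$ for small
$\delta$.

For $t>0$, the filter $a(t\,\cdot)$ has values $t^{2s-1}B(a)$ and $t^{-3}V(a)$.
By the Cauchy--Schwarz inequality, the infimum is at most
\[
\sqrt{J+\varepsilon}\ \inf_{t>0}\bigl(R_\theta^2t^{2s-1}+\eta^2t^{-3}\bigr)^{1/2}
=\sqrt{J+\varepsilon}\,\Bigl(\frac{R_\theta^2}{1-\kappa}\Bigr)^{(1-\kappa)/2}
\Bigl(\frac{\eta^2}\kappa\Bigr)^{\kappa/2}\;.
\]
The equality follows from \eqref{eq:amgm} and $(2s-1)(1-\kappa)=3\kappa$.
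\end{proof}

The dual problem provides the perturbations for the lower bound.

\begin{lemma}\label{lem:dual}
Let $p>0$, $\theta\in\Theta$, $x\in\R$ and $N\ge0$ be such that $R_\theta$ and
$\rho_{-N-1},\dots,\rho_N$ are positive. For real functions
$\Gamma_k\in H^{s+1}$, with $\Gamma_k=0$ for $|k|>N$, put
\[
\mathcal E(\Gamma)=\sum_{|k|\le N}\int c_k\,|\F(\Gamma_k')(u)|^2\,\rmd u\;,\qquad
\mathcal I(\Gamma)=2\pi\sum_{k=-N-1}^N
\frac{\|\Gamma_{k+1}-\Gamma_k\|_2^2}{\rho_k}\;.
\]
For every $\varepsilon>0$, the $\Gamma_k$ can be chosen smooth and compactly
supported, with
\[
\mathcal E(\Gamma)<R_\theta^2\;,\qquad\mathcal I(\Gamma)<\eta^2\;,\qquad
\Gamma_0'(0)>\omega_N(\theta,x)-\varepsilon\;.
\]
\end{lemma}
\begin{proof}
We have $0<G_N(u)\le\min(u^2\sum_{k=0}^N\rho_k,|u|^{-2s})$, so $0<J_N<\infty$.
The minimizer in \eqref{eq:GN} is unique, and it is an even and continuous
function of $u\ne0$. Put $f_k=b_k/c_k$ for $|k|\le N$ and $f_k=0$ otherwise. The
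first order conditions read $r_ka_k=f_k-f_{k+1}$ for $-N-1\le k\le N$. By
\eqref{eq:b} and summation by parts,
\[
f_0=\sum_{|k|\le N}f_k(b_k+a_k-a_{k-1})
=\sum_{|k|\le N}c_kf_k^2+\sum_{k=-N-1}^N\frac{(f_k-f_{k+1})^2}{r_k}=G_N\;.
\]
Define $\Gamma_k$ by $-\rmi u\,\F\Gamma_k(u)=f_k(u)$. Integrating the last
display shows that each $\Gamma_k$ is a real element of $H^{s+1}$ and that
$2\pi\Gamma_0'(0)=\mathcal E(\Gamma)+\mathcal I(\Gamma)=J_N$. Both
$\mathcal E(\Gamma)$ and $\mathcal I(\Gamma)$ are positive, since $\Gamma\ne0$.
By \eqref{eq:amgm},
\[
2\pi\Gamma_0'(0)\ge\sqrt{J_N}\,
\Bigl(\frac{\mathcal E(\Gamma)}{1-\kappa}\Bigr)^{(1-\kappa)/2}
\Bigl(\frac{\mathcal I(\Gamma)}\kappa\Bigr)^{\kappa/2}\;.
\]
For $\beta,t>0$, replacing $\Gamma$ by $\beta\Gamma(t\,\cdot)$ multiplies
$\Gamma_0'(0)$, $\mathcal E$ and $\mathcal I$ by $\beta t$, $\beta^2t^{2s+1}$ and
$\beta^2/t$. This preserves the inequality, because
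$(2s+1)(1-\kappa)-\kappa=2$. Choose $\beta$ and $t$ so that $\mathcal E$ and
$\mathcal I$ are slightly smaller than $R_\theta^2$ and $\eta^2$. The three
required inequalities then hold. They are strict and the three functionals are
continuous on $(H^{s+1})^{2N+1}$, so we conclude by density of
$\mathcal C_c^\infty$.
\end{proof}

Regular densities are dense in the part of $\Theta$ that matters for
\eqref{eq:Cstar}.

\begin{lemma}\label{lem:regular}
If $\Theta$ has two elements, it contains a density with $\|\theta\|_{H^s}<L$.
For every $p'>p$, each such density is a limit in $H^s$ of regular densities with
exponent $p'$.
\end{lemma}
\begin{proof}
The midpoint of two distinct elements has norm less than $L$, by strict convexity
of the Hilbert norm. Given $\theta$, replace it by $t\theta(t\,\cdot)$ with $t>1$
close to $1$, which makes the moment constraint strict. Next multiply by
$\chi(\cdot/m)$ with $m$ large, convolve with a narrow, smooth and compactly
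supported density, and renormalize. Finally mix the result, with a small weight,
with the density proportional to $(1+y^2)^{-(1+p')/2}$. Each of these operations
changes the function in $H^s$, and its moment of order $p$, by an arbitrarily
small amount.
\end{proof}

We end with two consequences of Sobolev smoothness.

\begin{lemma}\label{lem:sob}
Let $s>1/2$.
\begin{enumerate}[label=(\alph*)]
\item For all $f\in H^s$,
$\sum_{j\in\Z}\sup_{[j,j+1]}|f|^2\le C\|f\|_{H^s}^2$.
\item If $p>1$, then
$\sup_{\theta\in\Theta}\sup_{|x|>\tau_n}\theta(x)=o(\psi_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $r\in(1/2,1)$ with $r\le s$. The Sobolev embedding on a unit interval $I$
\cite[Theorem~8.2]{DPV} states that
\[
\sup_I|f|^2\le C\Bigl(\int_I|f|^2
+\iint_{I\times I}\frac{|f(y)-f(z)|^2}{|y-z|^{1+2r}}\,\rmd y\,\rmd z\Bigr)\;.
\]
The sum of the right sides over $I=[j,j+1]$ is at most the same expression with
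$I=\R$, which is bounded by $C\|f\|_{H^r}^2$.

(b) Let $\phi$ be a bounded function supported in $[-1,1]$, with integral $1$ and
vanishing moments of orders $1,\dots,\lceil s\rceil$. Then
$|1-\F\phi(u)|\le C\min(1,|u|^s)$. Put $\phi_t=t^{-1}\phi(\cdot/t)$ for
$0<t\le1$. The Cauchy--Schwarz inequality gives
$\|\theta-\theta*\phi_t\|_\infty\le Ct^{s-1/2}$. For $|x|\ge2$, Markov's
inequality gives $|\theta*\phi_t(x)|\le Ct^{-1}|x|^{-p}$. With $t=h/\log n$ and
$|x|>\tau_n$, we get
\[
\theta(x)\le C\psi_n\bigl((\log n)^{1/2-s}
+h^{(p-1)(s+1/2)}(\log n)^{2p+1}\bigr)=o(\psi_n)\;.\qedhere
\]
\end{proof}

\end{document}
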